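# A Square-Root Law for Enclosing Solutions of Strongly Regular Linear Interval Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear interval equations with $q=\||A_c^{-1}|\Delta\|_\infty<1$, an enclosure whose diameter is $O(1/\sqrt{1-q})$ times the optimal one is computed in polynomial time, whereas midpoint preconditioning may lose a factor of order $1/(1-q)$. If P$\ne$NP, the recently announced optimal hardness of Max-Cut implies that this order cannot be improved. Under the same condition $q<1$ we also obtain a factor $O(n^4)$ independent of $q$, and a componentwise guarantee independent of the size $n$.

**Keywords**
Linear interval equations, enclosure, overestimation, semidefinite programming, NP-hardness

## 1 Introduction

Consider an $n\times n$ system

$$A^Ix=b^I,\qquad A^I=[A_c-\Delta,A_c+\Delta],\quad b^I=[b_c-\delta,b_c+\delta],\tag{1.1}$$

with solution set $X=\{x;\ Ax=b\text{ for some }A\in A^I,\ b\in b^I\}$. Put $R=A_c^{-1}$, $N=|R|\Delta$ and $x_c=Rb_c$. We assume strong regularity, $\varrho(N)<1$, and define

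$$r_j=\max_{x\in X}|x-x_c|_j .$$

A vector $d\ge r$ is called an *error bound*; it yields the enclosure $[x_c-d,x_c+d]$ of $X$. The widths of the optimal enclosure lie between $r$ and $2r$, and equal $2r$ if $b_c=0$. We may therefore measure overestimation by comparing $d$ with $r$. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it.

Rohn [23] proved that, unless P=NP, no polynomial-time algorithm keeps the *absolute* overestimation below a polynomial in $n$, even if $\varrho(N)=0$. Further negative results on the accuracy of individual endpoints are collected in [9], [12]. They leave open how small the ratio $\|d\|/\|r\|$ can be made. For $\|N\|\le q<1$ the standard guarantee, which goes back to Neumaier's analysis [16], is $(1+q)/(1-q)$. Even exact solution of the midpoint-preconditioned system [7], [22] does not improve its order.

The main result of this paper is that the best ratio attainable in polynomial time has order $1/\sqrt{1-q}$. The lower bound assumes P$\neq$NP and uses a recent hardness theorem for Max-Cut. Two further theorems, also for $\|N\|\le q<1$, complete the picture. A ratio $O(n^4)$ is attainable however close $q$ is to 1. Each single component can be bounded with a guarantee independent of $n$. Both are accompanied by hardness results.

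Semidefinite relaxations were used for uncertain linear equations by Calafiore and El Ghaoui [3]. Grothendieck's inequality was applied to the norm $\|\cdot\|_{\infty,1}$, on which [23] is built, by Alon and Naor [1], and to quadratic terms of range enclosures by Kosheleva and Kreinovich [11]. Our rounding is Krivine's [14], and the square root has the same origin as in Goemans and Williamson [5]. The new step is to round an adjoint solution, which controls all terms of the Neumann series at once.

## 2 Preliminaries

We write $e=(1,\dots,1)^T$, $e_j$ for the $j$th unit vector, $D_y=\operatorname{diag}(y)$, $v_+=\max\{v,0\}$, and

$$T=\|r\|,\qquad s=\Delta e,\qquad g=\Delta|x_c|+\delta .$$

Algorithms receive rational data. By the Oettli–Prager theorem [17],

$$x_c+Rw\in X\iff |w|\le\Delta|x_c+Rw|+\delta .\tag{2.1}$$

This gives the classical error bound $d^0=(I-N)^{-1}|R|g$. If $\|N\|\le q<1$, then

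$$\||R|g\|\le(1+q)T,\tag{2.2}$$

and hence $\|d^0\|\le T(1+q)/(1-q)$. Indeed, let $y$ be the sign vector of the $j$th row of $R$. The contraction $h\mapsto RD_y(\Delta|x_c+h|+\delta)$ has a fixed point. It satisfies $x_c+h\in X$, so $T\ge h_j\ge(|R|g)_j-qT$.

We use two known hardness results. For a graph with nonnegative edge weights of sum 1, let $\mathrm{mc}$ be the largest weight of a cut.

**Proposition 1** (a) *For rational $t\in(0,1)$ and each sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{mc}\ge(1+t)/2-\varepsilon$ from $\mathrm{mc}\le1-(\arccos t)/\pi+\varepsilon$.*

(b) *For loopless graphs, approximating $\mathrm{mc}$ within any fixed factor below $17/16$ is NP-hard.*

Part (a) was derived from the Unique Games Conjecture in [10], [15]. The 2026 preprint [19] proves that conjecture, and [18, Theorem 1.2] proves (a) directly. Part (b) is due to Håstad [8].

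**Proposition 2** (Dinur and Safra [4]) *For each $\eta\in(0,1)$, approximating the least number of true variables satisfying a monotone Boolean formula of size $m$ within the factor $2^{(\log m)^{1-\eta}}$ is NP-hard.*

Our reductions use systems with two blocks of unknowns,

$$x_E-Bx_V=0,\qquad x_V+[-P,P]x_E=[-\delta_V,\delta_V],\tag{2.3}$$

where $\|B\|\le1$ and $P\ge0$. Here $N=\begin{pmatrix}|B|P&0\\P&0\end{pmatrix}$, so $\|N\|=\|P\|$. The solutions are given by $x_E=Bx_V$, $|x_V|\le P|x_E|+\delta_V$, and they satisfy $\|x\|=\|x_V\|$.

For an element $u$ of a Euclidean space, $|u|$ denotes its length. For a tuple of such elements, $|\cdot|$ is the vector of lengths. Let $\kappa=\ln(1+\sqrt2)$ and $K=\pi/(2\kappa)<1.783$.

**Lemma 1** *For unit vectors $u_1,\dots,u_n$ there are random signs $\zeta_1,\dots,\zeta_n$ such that for all $\alpha\in\mathbb R^n$, with $l=|\sum_j\alpha_ju_j|$ and $\beta=\sum_j|\alpha_j|$,*

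$$\mathbb E\Big|\sum_j\alpha_j\zeta_j\Big|\ge\max\Big\{\frac lK,\ \beta-1.58\sqrt{\beta(\beta-l)}\Big\}.$$

*Proof.* Following [14], put

$$\Phi_\pm(u)=\bigoplus_{k\ge0}(\pm1)^k\Big(\frac{\kappa^{2k+1}}{(2k+1)!}\Big)^{1/2}u^{\otimes(2k+1)} .$$

For unit $u$ these are unit vectors, since $\sinh\kappa=1$. Let $\zeta_\pm(u)$ be the sign of one standard Gaussian linear functional at $\Phi_\pm(u)$, and let $\zeta_j=\zeta_+(u_j)$. If $u,v$ are unit vectors and $t=\langle u,v\rangle$, then

$$\mathbb E\,\zeta_+(u)\zeta_-(v)=\tfrac2\pi\arcsin\sin\kappa t=t/K,$$

$$1-\mathbb E\,\zeta_+(u)\zeta_+(v)=\tfrac2\pi\arccos\sinh\kappa t\le\sqrt{2(1-\sinh\kappa t)}\le\sqrt{2\sqrt2\,\kappa(1-t)}\le1.58\sqrt{1-t}.$$

Choose a unit $v$ with $\sum_j\alpha_j\langle u_j,v\rangle=l$. Multiplying $\sum_j\alpha_j\zeta_j$ by $\zeta_-(v)$ gives the first bound. Since $\zeta_+$ is odd, multiplying by $\zeta_+(v)$ gives the lower bound

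$$\beta-1.58\sum_j|\alpha_j|\sqrt{1-\operatorname{sgn}(\alpha_j)\langle u_j,v\rangle}.$$

The Cauchy–Schwarz inequality now gives the second one. □

The next lemma replaces distances from $x_c$ by distances from the origin. For $\tau\ge0$, obtain $x'$ from $x_c$ by setting all entries of modulus greater than $\tau$ to zero, and put

$$\delta'=\delta+\Delta|x_c-x'|,\qquad \mu(\tau)=\max\{\|A^{-1}b\|;\ A\in A^I,\ |b-A_cx'|\le\delta'\}.$$

**Lemma 2** *We have $T\le\mu(\tau)+\|x'\|$ for each $\tau$, and $\mu(3T)\le6T$.*

*Proof.* If $x_c+h\in X$, then $|A_ch|\le\Delta|x'+h|+\delta'$. By the Oettli–Prager theorem $\|x'+h\|\le\mu(\tau)$, which gives the first assertion.

Let $\tau=3T$. Choose $T_1>T$ so that all nonzero entries of $x_c-x'$ have modulus at least $3T_1$. For $A\in A^I$ and $|v|\le\delta'/3$, the vector $h=h(A,v)=A^{-1}(A_cx'+v)-x'$ satisfies

$$|A_ch|\le\Delta\big(|x'+h|+\tfrac13|x_c-x'|\big)+\delta .$$

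If $\|h\|\le T_1$, the expression in parentheses is at most $|x_c+h|$. Then $x_c+h\in X$, so $\|h\|\le T$. Thus the continuous function $\|h(A,v)\|$ omits the values in $(T,T_1]$. Its domain is connected and it vanishes at $(A_c,0)$, so it never exceeds $T$. For $|v|\le\delta'$, the vector

$$A^{-1}(A_cx'+v)=x'+2h(A,v/3)-h(A,-v/3)$$

therefore has norm at most $6T$. □

Finally we define the relaxation. A *vector solution* consists of a unit vector $u_0$ and $n$-tuples $w,h$ of elements of a Euclidean space such that

$$h=Rw,\qquad |w|\le\Delta|x_cu_0+h|+\delta .\tag{2.4}$$

Here $x_cu_0$ is the tuple with entries $(x_c)_ju_0$. Let $\sigma_j$ be the supremum of $|h_j|$ over all vector solutions. By (2.1) and $|h|\le N|h|+|R|g$, we have $r\le\sigma\le d^0$. If $u_k$ is a unit vector in the direction of $\xi_k=(x_c)_ku_0+h_k$, we can write

$$w_i=\Big(\sum_k\Delta_{ik}\langle u_k,\xi_k\rangle+\delta_i\Big)v_i,\qquad|v_i|\le1.\tag{2.5}$$

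**Lemma 3** *A rational vector $d$ with $r\le d\le1.01\sigma$ can be computed in polynomial time.*

*Proof.* Let $Y$ be the Gram matrix of $u_0,w_1,\dots,w_n$. The quantities $G_k=|\xi_k|^2$ and $|h_j|^2$ are linear in $Y$. With $G_0=1$ and $\Delta_{i0}=\delta_i$, condition (2.4) is equivalent to the existence of numbers $z_{kl}$ such that

$$Y\succeq0,\quad Y_{00}=1,\quad Y_{ii}\le\sum_{k,l=0}^n\Delta_{ik}\Delta_{il}z_{kl}\ \ (i\ge1),\quad\begin{pmatrix}G_k&z_{kl}\\z_{kl}&G_l\end{pmatrix}\succeq0 .$$

Hence $\sigma_j^2$ is the value of a semidefinite program.

Replace $\delta$ by $\delta+\varepsilon e$. This increases $\sigma$ by at most $\varepsilon(I-N)^{-1}|R|e$, as is seen by fixing $u_k,v_i$ in (2.5) and solving the resulting linear equations with both values of $\delta$. The new feasible set is bounded by means of the classical error bound. In the hyperplane $Y_{00}=1$ it contains a ball around the point $Y=\operatorname{diag}(1,\varepsilon^2/2,\dots,\varepsilon^2/2)$, $z_{00}=3/4$, all other $z_{kl}=0$. The inner and outer radii have bit length polynomial in that of the data and $\varepsilon$, so the ellipsoid method [6] applies.

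The part of $X$ in each orthant is a rational polytope. Thus each nonzero $r_j$ is at least $2^{-L}$, for a computable $L$ polynomial in the input length. Compute $d_j\in[\sigma_j,\sigma_j+2^{-L}/200]$, and replace it by zero if it is below $2^{-L}$. □

## 3 Main result

**Theorem 1** (a) *If $\|N\|\le q<1$, then the error bound computed in Lemma 3 satisfies*

$$\|d\|\le\frac{17}{\sqrt{1-q}}\,\|r\|.\tag{3.1}$$

*For $b_c=0$, the constant 17 can be replaced by 2.3.*

(b) *Let P$\ne$NP and let $q\in(0,1)$ be rational. Then no polynomial-time algorithm computes error bounds with*

$$\|d\|\le\frac{1}{\pi\sqrt{1-q}}\,\|r\|$$

*for all systems with $\|N\|\le q$, $b_c=0$ and $\Delta$ of rank one.*

**Comments.** 1) The algorithm does not use $q$, and its running time is polynomial in the input length alone.

2) Every strongly regular system has $Np\le qp$ for some $p>0$ and $q<1$. Rescaling the unknowns rescales $r$ and $\sigma$ in the same way. Hence the same vector $d$ satisfies (3.1) in the norm $\max_j|x_j|/p_j$, for all such pairs $p,q$ simultaneously.

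3) Part (b) is the only result here that depends on the preprints [18], [19]. Without them it holds under the additional assumption of the Unique Games Conjecture.

*Proof.* (a) Take $x',\delta'$ and $\mu$ for $\tau=3T$. Let $c\in\mathbb R^n$ and $\lambda=R^Tc$. For $A\in A^I$ and $|b-A_cx'|\le\delta'$ we have

$$|\lambda^Tb|=|(A^T\lambda)^TA^{-1}b|\le\mu\|A^T\lambda\|_1 .$$

Maximizing over $b$ and minimizing over $A$, column by column, we obtain

$$|c^Tx'|+\delta'^T|\lambda|\le\mu\,\big\|(|c|-\Delta^T|\lambda|)_+\big\|_1 .\tag{3.2}$$

We shall construct a suitable random $c$ from a given vector solution. It suffices to estimate $|h_1|$, the other coordinates being treated in the same way.

Write $x'_ju_0+h_j=a_ju_j$ with $a_j\ge0$ and $|u_j|=1$. By (2.4), $|w|\le\Delta a+\delta'$, so $w_i=(\Delta a+\delta')_iv_i$ with $|v_i|\le1$. Put $\tilde R_{ji}=R_{ji}\langle u_j,v_i\rangle$. Then

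$$a_j=x'_j\langle u_j,u_0\rangle+\big(\tilde R(\Delta a+\delta')\big)_j .$$

Since $\|\tilde R\Delta\|\le q$, the adjoint equation $p=e_1+\Delta^T\tilde R^Tp$ has a solution. Let

$$l_i=\Big|\sum_jp_jR_{ji}u_j\Big|,\qquad\beta=|R|^T|p| .$$

Then $|\tilde R^Tp|\le l\le\beta$. Multiplying the equation for $a$ by $p^T$ gives

$$a_1\le\Big|\sum_jp_jx'_ju_j\Big|+\delta'^Tl .\tag{3.3}$$

Moreover, $|p|\le e_1+\Delta^Tl$, so $\|p\|_1\le1+s^Tl$. As $s^T\beta=|p|^TNe\le q\|p\|_1$, it follows that

$$(1-q)\|p\|_1+s^T(\beta-l)\le1 .\tag{3.4}$$

The product of the two terms on the left is at most $1/4$. Hence

$$(s^T\beta)\cdot s^T(\beta-l)\le\frac{q}{4(1-q)} .\tag{3.5}$$

Now put $c_j=p_j\zeta_j$, with the signs from Lemma 1. By the first bound of that lemma and (3.3), the left-hand side of (3.2) has expectation at least $a_1/K$. On the right-hand side, $|c|\le e_1+\Delta^T\beta$ and $|\lambda|\le\beta$, so the norm is at most $1+s^T(\beta-|\lambda|)$. The second bound of Lemma 1, the Cauchy–Schwarz inequality and (3.5) give

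$$\mathbb E\,s^T(\beta-|\lambda|)\le1.58\sum_is_i\sqrt{\beta_i(\beta_i-l_i)}\le0.79\sqrt{\frac q{1-q}} .$$

Therefore

$$a_1\le K\mu\,\frac{\sqrt{1-q}+0.79\sqrt q}{\sqrt{1-q}}\le\frac{2.275\,\mu}{\sqrt{1-q}} .$$

Since $|h_1|\le a_1+3T$ and $\mu\le6T$, we get $\|\sigma\|\le16.65\,T/\sqrt{1-q}$. If $b_c=0$, then $|h_1|=a_1$ and $\mu=T$. In both cases Lemma 3 completes the proof.

(b) For $q\le1/2$ the stated factor is below 1 and there is nothing to prove. Let $q>1/2$. We reduce from Max-Cut, whose connection with interval matrices is due to Poljak and Rohn [20].

Given a graph $(V,E)$ with weights $\omega_f$, form the system (2.3) whose solutions are described by

$$x_f=\tfrac12(x_a-x_b)\quad(f=ab\in E),\qquad|x_a|\le1+q\sum_f\omega_f|x_f|\quad(a\in V).$$

It has $\|N\|=q$, and $\Delta$ has rank one. By convexity, the maximum of $\sum_f\omega_f|x_f|$ over $\|x_V\|\le M$ is $M\cdot\mathrm{mc}$. Thus $T=1/(1-q\cdot\mathrm{mc})$.

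Apply Proposition 1(a) with $t=2q-1$, and note that $\arccos t\ge2\sqrt{1-q}$. In its first case,

$$1/T\le(1+q)(1-q)+\varepsilon .$$

In its second case,

$$1/T\ge1-q+\tfrac{2q}\pi\sqrt{1-q}-\varepsilon\ge\tfrac2\pi\sqrt{1-q}-\varepsilon .$$

For small $\varepsilon$, the ratio of these two bounds exceeds $1/(\pi\sqrt{1-q})$. The supposed algorithm would distinguish the two cases. □

## 4 Overestimation polynomial in the size

**Theorem 2** (a) *For systems with $\|N\|<1$, an error bound with $\|d\|\le183\,n^4\|r\|$ can be computed in polynomial time.*

(b) *If P$\ne$NP, then for no $\eta\in(0,1)$ can the factor $183n^4$ be replaced by $O(2^{(\log n)^{1-\eta}})$, even for $b_c=0$.*

**Comment.** Thus polynomial overestimation, which is NP-hard in the absolute sense [23], is attainable in the relative normwise sense when $\|N\|<1$. The reason is that, among the exponentially many matrices $A_{yz}=A_c-D_y\Delta D_z$, $y,z\in\{-1,1\}^n$, which determine the optimal enclosure [21], a few dominate all of $A^I$ up to a polynomial factor. We select them by a maximum spanning forest, a device familiar from combinatorial preconditioning [2].

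**Lemma 4** *If $\|N\|<1$, one can compute in polynomial time a list $\mathcal L$ of $2n+1$ matrices $A_{yz}$ such that*

$$\|A^{-1}b\|\le30n^4\max_{A'\in\mathcal L}\|A'^{-1}b\|\qquad\text{for all }A\in A^I,\ b\in\mathbb R^n .$$

*Proof.* Let $\nu=(I-N^T)^{-1}e>0$. Form a bipartite graph on the rows $j$ and the columns $i$ of $R$, with an edge $ji$ of weight $\omega_{ji}=\nu_j|R_{ji}|s_i$ whenever this number is positive. A *signing* gives signs $z_j$ to the rows and $y_i$ to the columns. It *violates* the edge $ji$ if $z_jR_{ji}y_i<0$.

Take a maximum weight spanning forest, root its trees, and choose a signing $(y^0,z^0)$ that violates no forest edge. For each vertex $u$, obtain $(y^u,z^u)$ from it by reversing the signs of $u$ and its descendants. These $2n+1$ signings define $\mathcal L$.

Fix $A$ and $b$; we estimate $(A^{-1}b)_1$. Let $\lambda=A^{-T}e_1$, and write $A_c^T\lambda=D_zp$ with $p\ge0$ and $|\lambda|=D_y\lambda$. Then $p\le e_1+\Delta^T|\lambda|$ and $|\lambda|\le\beta=|R|^Tp$. Call $p_j|R_{ji}|s_i$ the *flow* on the edge $ji$. As in (3.4), $s^T(\beta-|\lambda|)\le1$. This says that the edges violated by $(y,z)$ carry total flow at most $1/2$. Also $p-N^Tp\le e_1$ and $e^T(p-N^Tp)\ge0$, so $\|p-N^Tp\|_1\le2$.

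Put $\varphi_j=p_j/\nu_j$ and $\psi_i=\beta_i/(|R|^T\nu)_i$, so that the flow on $ji$ is $\varphi_j\omega_{ji}$. We claim that

$$\omega_{ji}|\varphi_j-\psi_i|\le1 .\tag{4.1}$$

Fix $i$ and let $v=p-\psi_i\nu$. Then $v-N^Tv\le e_1$, so $v_+\le e_1+\Delta^T(|R|^Tv)_+$. Consequently

$$s^T|R|^Tv_+\le e^Tv_+\le1+s^T(|R|^Tv)_+ .$$

Since $|R|^Tv_+\ge(|R|^Tv)_+$ and $(|R|^Tv)_i=0$, we obtain $s_i(|R|^T(-v)_+)_i=s_i(|R|^Tv_+)_i\le1$. This implies (4.1).

Let $\chi$ be the vertexwise product of the signings $(y,z)$ and $(y^0,z^0)$. Let $U$ consist of the roots with $\chi=-1$ and of the other vertices at which $\chi$ differs from its value at the parent. Telescoping along paths from the roots gives

$$z=z^0+\sum_{u\in U}\pm(z^u-z^0).\tag{4.2}$$

Let $u\in U\cup\{0\}$, and suppose that $(y^u,z^u)$ violates an edge $f=ji$. All edges of the forest path between $j$ and $i$ have weight at least $\omega_f$. Moreover, $(y,z)$ violates $f$ or an edge of this path. Otherwise $\chi$ would be constant on the path, so $(y^0,z^0)$ would not violate $f$, and passing to $(y^u,z^u)$ would reverse both ends of $f$ or neither.

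Hence the path contains a row $j'$ with $\varphi_{j'}\le1/(2\omega_f)$. It has at most $2n-1$ edges, so (4.1) gives $\varphi_j\le2n/\omega_f$. Thus $f$ carries flow at most $2n$, and all edges violated by $(y^u,z^u)$ together carry at most $2n^3$.

For $\lambda^u=R^TD_{z^u}p$ it follows that

$$\|A_{y^uz^u}^T\lambda^u\|_1=\|p-N^Tp+\Delta^T(\beta-D_{y^u}\lambda^u)\|_1\le2+4n^3 .$$

So $|b^T\lambda^u|\le(2+4n^3)\|A_{y^uz^u}^{-1}b\|$. By (4.2), $\lambda=R^TD_zp$ is a combination of these $\lambda^u$ whose coefficients have absolute sum at most $4n+1$. Finally, $(A^{-1}b)_1=b^T\lambda$ and $(4n+1)(2+4n^3)\le30n^4$. □

*Proof of Theorem 2.* (a) For each of the at most $n+1$ vectors $x'$ occurring in Lemma 2, compute

$$\|x'\|+30n^4\max_{A\in\mathcal L}\big\|\,|A^{-1}A_cx'|+|A^{-1}|\delta'\,\big\| .$$

By Lemmas 2 and 4, each of these numbers is at least $T$, and the one for $\tau=3T$ is at most $3T+180n^4T$. Take the least of them as every entry of $d$.

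(b) Consider a monotone formula with $k\ge2$ variables and $D$ leaves, and let $\mathrm{opt}\ge1$ be the minimum in Proposition 2. Put $\ell=kD$ and $q=1-1/(2k\ell^2)$.

Represent each leaf by a *wire*, that is, a path of $2\ell$ edges labelled by its variable. Represent $\vee$ by series connection and $\wedge$ by parallel connection. This gives a graph with terminals $a_0,a_1$. A set of variables satisfies the formula exactly when cutting its wires separates the terminals. Add isolated wires so that each variable labels exactly $D$ wires, and add an edge $f_0=a_0a_1$.

Divide the vertices into classes. For $1\le t\le\ell$, the class $(v,t)$ contains the vertices at distance $t$ from the nearer end of a wire labelled $v$. All ends of wires form one class $0$, also written $(v,0)$. For a class $S$, let $E_S$ list each edge once for each of its ends in $S$. Thus $2D$ edges join $(v,t-1)$ to $(v,t)$, and $|E_0|=2\ell+2$. Consider the system (2.3) given by

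$$x_f=\tfrac12(x_a+x_b)\quad(f=ab\ne f_0),\qquad x_{f_0}=\tfrac12(x_{a_0}-x_{a_1}),$$

$$|x_a|\le F_S:=\frac1{|E_S|}\Big(\iota_S+q\sum_{f\in E_S}|x_f|\Big)\quad(a\in S),\tag{4.3}$$

where $\iota_0=1$ and $\iota_S=0$ otherwise. It has polynomial size and $\|N\|=q$. By Proposition 2, it suffices to prove

$$\frac k{6\,\mathrm{opt}}\le T\le\frac{2k}{\mathrm{opt}} .\tag{4.4}$$

Let $x$ be a solution. An edge between classes $S,S'$ has $2|x_f|\le F_S+F_{S'}$. Substituting this into the definition of $F_{v,t}$ shows that $F_{v,0},\dots,F_{v,\ell}$ is a convex sequence with $F_{v,\ell}\le F_{v,\ell-1}$. It is therefore nonincreasing, and $\|x\|\le F_0$. The same substitution for class $0$ gives $D\sum_v(F_0-F_{v,1})\le1$. By convexity,

$$\sum_v(F_0-F_{v,\ell})\le k .\tag{4.5}$$

Summing the definitions of the numbers $|E_S|F_S$ gives $\sum_f(F_S+F_{S'}-2|x_f|)\le1$, with nonnegative terms. If the two summands defining $x_f$ have nonpositive product, then $2|x_f|\le\max\{F_S,F_{S'}\}$, and so $\min\{F_S,F_{S'}\}\le1$.

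We may suppose $F_0>2$, since $\mathrm{opt}\le k$. Applying the last observation to $f_0$, we get $x_{a_0}x_{a_1}<0$. Each path of wires between the terminals therefore contains an edge with $x_ax_b\le0$, and its label $v$ has $F_{v,\ell}\le1<F_0/2$. These labels satisfy the formula, and by (4.5) there are at most $2k/F_0$ of them. This proves the upper bound in (4.4).

For the lower bound, let $Z$ be a smallest satisfying set and $M=k/(6\,\mathrm{opt})$. Put $\varepsilon_v=1$ for $v\in Z$ and $\varepsilon_v=1/k$ otherwise. On class $(v,t)$ set

$$|x_a|=M\big(1-\varepsilon_v+\varepsilon_v(1-t/\ell)^2\big).$$

This vanishes at the midpoints of the wires labelled in $Z$. After deleting these midpoints and $f_0$, take positive signs on the component of $a_0$ and negative signs elsewhere. Then every $|x_f|$ is the mean of the moduli at its ends.

For $a\in(v,t)$ with $t\ge1$, the mean of $|x_f|$ over $E_{v,t}$ equals $|x_a|+M\varepsilon_v/(2\ell^2)$ and is at most $M$. So (4.3) holds by the choice of $q$. For class $0$,

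$$|E_0|M-q\sum_{f\in E_0}|x_f|\le M\Big((1-q)|E_0|+\frac{2D}\ell\sum_v\varepsilon_v\Big)\le\frac{6M\,\mathrm{opt}}k=1,$$

so (4.3) holds there too. Hence $T\ge M$. □

## 5 Individual components

A normwise estimate says little about a component with $r_j$ much smaller than $\|r\|$. The bound of Lemma 3 controls these components as well.

**Theorem 3** (a) *Let $C=10^6$. If $\|N\|\le q<1$, the error bound computed in Lemma 3 satisfies*

$$d_j\le C^mr_j+\frac{3q^m}{1-q}\|r\|\qquad(j=1,\dots,n;\ m=1,2,\dots).\tag{5.1}$$

*Consequently,*

$$d_j\le\Big(C+\frac3{1-q}\Big)r_j^{1-\gamma}\|r\|^\gamma,\qquad\gamma=\frac{\ln C}{\ln(C/q)} .\tag{5.2}$$

(b) *Let P$\ne$NP, let $q\in(0,1)$ be rational, and let $0\le\gamma<\ln(17/16)/\ln(2/q)$. Then no polynomial-time algorithm computes error bounds with $d_j=O(r_j^{1-\gamma}\|r\|^\gamma)$ for all $j$ and all systems with $\|N\|\le q$ and $\varrho(N)=0$.*

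**Comment.** Thus, if P$\ne$NP, the least attainable exponent $\gamma$ has order $1/\ln(1/q)$ as $q\to0$. We have not tried to optimize $C$.

*Proof.* (a) Let $j=1$. We may assume $T>0$, since otherwise $d^0=0$ by (2.2). To absorb $\delta$, add a coordinate $0$ with $(x_c)_0=T$, give $R$ a zero row with index $0$, and put $\hat\Delta=(\delta/T,\ \Delta)$. Then (2.1) reads $|w|\le\hat\Delta|x_c+Rw|$.

Let $t=1/2500$. For $J\subseteq J_0=\{0,\dots,n\}$, let $v_J$ denote $v$ with its entries outside $J$ set to zero. Let $\mathcal E_J$ be the set of matrices $E$ with $|E|\le\hat\Delta$ and zero columns outside $J$. Define

$$W_J(v)=\sup\{t^k|(RE_k\cdots RE_1v)_1|;\ k\ge1,\ E_1,\dots,E_k\in\mathcal E_J\}.$$

This is a seminorm which depends only on $|v_J|$, and does so monotonically. We compare both $\sigma_1$ and $r_1$ with $W=W_{J_0}(x_c)$.

Iterating (2.5) expands a vector solution as $h=\sum_{k\ge1}h^{(k)}$, where

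$$h^{(0)}=x_cu_0,\qquad h^{(k)}=Rw^{(k)},\qquad|w^{(k)}|\le\hat\Delta|h^{(k-1)}| .$$

By (2.2), $|h^{(k)}_1|\le2Tq^{k-1}$. Lemma 1, applied to the directions of the $w^{(k)}_i$, gives a random $E\in\mathcal E_{J_0}$ with $|h^{(k)}|\le K\,\mathbb E\big|RE|h^{(k-1)}|\big|$. (This is Krivine's lattice form of Grothendieck's inequality [13].) The seminorms $U_l(v)=\max|(RE_l\cdots RE_1v)_1|$, with $U_0(v)=|v_1|$, are monotone in $|v|$. Hence $U_l(|h^{(k)}|)\le KU_{l+1}(|h^{(k-1)}|)$, and $|h_1^{(k)}|\le(K/t)^kW$. Using this for $k\le m$, we obtain

$$\sigma_1\le2(2/t)^mW+\frac{2Tq^m}{1-q} .\tag{5.3}$$

To bound $W$, we construct actual solutions, using each column of $\hat\Delta$ at most once. A *state* is a triple $(J,x,\omega)$ with $\||R|\hat\Delta|x_J|\|\le\omega$; it satisfies $W_J(x)\le t\omega$. Start from $(J_0,x_c,2T)$. In a given state put

$$H=\{k\in J;\ |x_k|>4t\omega\},\qquad L=J\setminus H .$$

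The index $0$ belongs to $H$ at the first step.

Let $v_0=0$. Split each factor of a product defining $W_J(v)$ into its columns in $H$ and in $L$, and group the terms by the first use of $H$. This gives

$$W_J(v)\le W_L(v)+\sum_{l\ge0}(tq)^l\|v\|W_J(e_H)\le W_L(v)+\frac{\|v\|}{2t\omega}W_J(x_H).\tag{5.4}$$

With $v=x_L$, we obtain $W_J(x)\le W_L(x)+3W_J(x_H)$.

Among the vectors $v=tREx$ with $E\in\mathcal E_H$, choose one that maximizes $|v_1|+W_J(v)$. Then $W_J(x_H)\le|v_1|+W_J(v)$ and $\|v\|\le t\omega$. So (5.4) yields $W_J(x_H)\le2|v_1|+2W_L(v)$. Replacing $v$ by $-v$ if necessary, we have $W_L(x+v)\ge\max\{W_L(x),W_L(v)\}$. Therefore

$$W_J(x)\le6|v_1|+7W_L(x+v).\tag{5.5}$$

Since $\|(x+v)_L\|\le5t\omega$, we may take $(L,x+v,5tq\omega)$ as the next state.

Every vector $x$ so constructed belongs to $X$. Indeed, the sets $H$ of different steps are disjoint. From a given step onward, all increments together have norm at most $2t\omega$. Each coordinate in the set $H$ of that step therefore keeps at least half of its modulus. That step contributes at most $t\hat\Delta|x_H|$ to $|w|$, so (2.1) holds at every stage.

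In particular, $|v_1|\le2r_1$ at each step. Applying (5.5) $2m$ times gives

$$W\le2\cdot49^m\big(r_1+t(5tq)^{2m}T\big).$$

Substitution into (5.3) yields

$$\sigma_1\le4\cdot245000^m\,r_1+4t(2450\,tq^2)^mT+\frac{2Tq^m}{1-q},$$

and (5.1) follows from $d\le1.01\sigma$. To obtain (5.2), take $m=1+\lfloor\ln(T/r_1)/\ln(C/q)\rfloor$, or let $m\to\infty$ if $r_1=0$.

(b) Take $k$ copies of the unknowns $x_V,x_E$ from the proof of Theorem 1(b), for a loopless graph, and one further copy of $x_V$. Impose

$$|x_a^1|\le1,\qquad x^l_f=\tfrac12(x^l_a-x^l_b),\qquad|x_a^{l+1}|\le q\sum_f\omega_f|x_f^l|\qquad(l=1,\dots,k).$$

The corresponding interval system has $\|N\|=q$, $\varrho(N)=0$ and $T=1$. A coordinate of the last copy has $r_j=(q\cdot\mathrm{mc})^k$. Since $\mathrm{mc}\ge1/2$, the number $d_j^{1/k}/q$ would approximate $\mathrm{mc}$ within the factor $O(1)^{1/k}(2/q)^\gamma$. For a sufficiently large fixed $k$ this is below $17/16$, contrary to Proposition 1(b). □

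## 6 Application 1: explicit bounds and preconditioning

If $b_c=0$, the optimal enclosure of the midpoint-preconditioned system is $[-d^0,d^0]$. That preconditioning can overestimate substantially is known [24]. The following examples show that no method which encloses the solution set of the preconditioned system has any of our three guarantees.

Let

$$A_c=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Delta=\frac q2ee^T,\qquad b^I=[-e,e].$$

Then $\|N\|=q$ and $X=\{x;\ \|x\|_1\le2/(2-q)\}$, while $d^0=e/(1-q)$. The ratio $\|d^0\|/\|r\|$ exceeds $1/(2(1-q))$ already for $n=2$.

Next let $Q$ be a Hadamard matrix of order $k$, and consider

$$|x_V|\le e,\qquad x_E=\tfrac1kQx_V,\qquad|x_*|\le\tfrac qk\|x_E\|_1 .$$

Here $\|N\|=q$, $\|r\|=1$ and $r_*\le q/\sqrt k$, but $d^0_*=q$. So $d^0$ satisfies no estimate of the form (5.2) with $\gamma<1$ and a constant independent of $n$.

## 7 Application 2: norm of the inverse

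For $b^I=[-e,e]$ we have $\|r\|=\max\{\|A^{-1}\|;\ A\in A^I\}$. If $\|N\|\le q<1$, then Theorem 1 and Lemma 4 give a polynomial-time upper bound on this number which exceeds it by a factor of at most

$$\min\{2.3/\sqrt{1-q},\ 30n^4\}.$$

## 8 Concluding remark

Theorem 1 determines the order of the best ratio, but not its constant, which for $b_c=0$ lies between $1/\pi$ and $2.3$. In terms of $n$ alone, a gap remains between the two parts of Theorem 2. The condition $\|N\|<1$ must hold in the norm in which accuracy is measured. Indeed, rescaling one unknown in the proof of Theorem 3(b) shows that, if P$\ne$NP, the condition $\varrho(N)=0$ alone permits no constant ratio in the unweighted norm.
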